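# Metric entropy and Jackson's theorem for nonlinear functionals and systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study uniform approximation of nonlinear functionals and operators by polynomials of degree $n$ on a compact, convex, symmetric subset $K$ of an arbitrary Banach space. We show that the entropy numbers $e_k(K)$ decide, up to a logarithmic factor, whether Jackson's theorem holds on $K$ with the same rate as on an interval. If $e_k(K)=O(k^{-1}(\log k)^{-4-\epsilon})$, every operator with modulus of continuity $\Omega$ can be approximated within $O(\Omega(1/n))$. Conversely, if every Lipschitz operator can be approximated within $O(1/n)$, then $e_k(K)=O(1/k)$. For inputs of smoothness $\alpha\ne s$ in $L^p([-1,1]^s)$, $1\le p\le\infty$, the exact order of approximation is $\Omega(n^{-\min(\alpha/s,1)})$.

## 1 Introduction

The classical model of a nonlinear system is a Volterra series, that is, a polynomial in the input signal. Its use goes back to the theorem of Fréchet [7] that continuous functionals on compact sets of functions are uniform limits of polynomials. Boyd and Chua [2] proved a version for systems with fading memory. These results are analogues of the Weierstrass theorem. On an interval, Jackson's theorem says much more: degree $n$ gives accuracy $O(\Omega(1/n))$, where $\Omega$ is the modulus of continuity of the target function.

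Mhaskar and Hahm [11] studied the quantitative problem for functionals on compact subsets of $L^p$, assuming only a known modulus of continuity. Their method has three steps. The input is replaced by $D$ linear measurements, the resulting function of $D$ variables is approximated by a polynomial, and the polynomial is replaced by a neural network. They also showed that the error can decrease only logarithmically in the number of parameters. Parameter counts for other networks are studied in [9] and [16].

In this paper we examine the second step, and ask how large the *degree* must be. That step rests on the theorem of Newman and Shapiro [13], which gives accuracy $O(\Omega(D/n))$ on the Euclidean ball of $\mathbb R^D$. The dimension $D$ has to grow with the accuracy, so this does not yield Jackson's rate on an infinite dimensional set. For a Sobolev ball of smoothness $\alpha$ in $L^2([-1,1]^s)$, it yields $\Omega(n^{-\alpha/(\alpha+s)})$. Some restriction on the inputs is unavoidable: Nemirovskii and Semenov [12] showed that even the Weierstrass theorem fails on the unit ball of Hilbert space. Dependence on the dimension has also been studied for Whitney's theorem [3] and on the discrete cube [8]. We know of no earlier criterion for Jackson's theorem on general compact convex sets in Banach spaces.

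We prove such a criterion. Apart from logarithmic factors, Jackson's theorem holds precisely when an input can be specified to accuracy $\epsilon$ with $O(1/\epsilon)$ bits. No basis, approximation property, or smoothness of the norm is assumed. The two halves of the criterion resemble the inequalities of Dudley and Sudakov for Gaussian processes (cf. [14, Chapter 5]), where the critical number of bits is $1/\epsilon^2$.

Section 2 contains the statements and some examples. Section 3 contains the proofs.

## 2 Main Results

Let $X$ and $Y$ be real Banach spaces. Throughout, $K\ne\{0\}$ is a compact convex subset of $X$ with $K=-K$. A *polynomial* of degree at most $n$ is a map $P(x)=\sum_{j=0}^nA_j(x,\dots,x)$, where $A_j:X^j\to Y$ is bounded and $j$-linear. For $F:X\to Y$, let
$$E_n(F,K):=\inf_{\deg P\le n}\ \sup_{x\in K}\|F(x)-P(x)\|. \tag{2.1}$$

A *modulus of continuity* is a positive, nondecreasing, subadditive function $\Omega$ on $(0,\infty)$ with $\Omega(0+)=0$. We put $\Omega(0)=0$ and
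$$\mathcal F_\Omega(X,Y):=\{F:X\to Y:\ \|F(x)-F(x')\|\le\Omega(\|x-x'\|),\ x,x'\in X\}.$$
The worst case errors for functionals and for operators are, respectively,
$$E_n(K,\Omega):=\sup_{F\in\mathcal F_\Omega(X,\mathbb R)}E_n(F,K),\qquad E_n^*(K,\Omega):=\sup_Y\ \sup_{F\in\mathcal F_\Omega(X,Y)}E_n(F,K). \tag{2.2}$$
When $\Omega(t)=t$ we write $E_n(K)$ and $E_n^*(K)$.

The *entropy number* $e_k(K)$ is the infimum of all $\epsilon$ such that $2^{k-1}$ balls of radius $\epsilon$ cover $K$. In particular, $e_1(K)=\max_{x\in K}\|x\|$. We define
$$\mathcal D(K):=\left(\sum_{k=1}^\infty\sqrt{\frac{e_k(K)}{k}}\,\log(k+1)\right)^2. \tag{2.3}$$
With $\Delta_yF(x):=F(x+y)-F(x)$, we also set
$$\omega_r(F,t):=\sup\{\|\Delta_{y_1}\cdots\Delta_{y_r}F(x)\|:\ x\in X,\ \|y_i\|\le t\}.$$
The letter $c$ stands for positive absolute constants, not always the same. In statements about function classes, constants may depend on the parameters of the class. We write $a\sim b$ if $a/b$ lies between two such constants.

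Our first theorem is the direct estimate.

**Theorem 2.1** *Suppose that $\mathcal D(K)<\infty$. Then, for every modulus of continuity $\Omega$ and every $n\ge1$,*
$$E_n^*(K,\Omega)\le c\,\Omega\big(\mathcal D(K)/n\big). \tag{2.4}$$
*Moreover, if $F:X\to Y$ is bounded and uniformly continuous and $r\ge1$, then*
$$E_n(F,K)\le c^r\left\{\omega_r\big(F,\mathcal D(K)/n\big)+2^{-n}\|F\|_\infty\right\}. \tag{2.5}$$

The hypothesis holds if $e_k(K)=O(k^{-1}(\log k)^{-4-\epsilon})$ for some $\epsilon>0$. By (2.5), a bounded operator with $r$ bounded derivatives is then approximated within $O(n^{-r})$.

The polynomials we construct have the form $Q\circ L$, where $L:X\to\mathbb R^D$ is linear and $Q$ is a polynomial in $D$ variables. This is the structure used by Sandberg [15] and in [11]. When $X=L^p$ with $p<\infty$, they are Volterra polynomials with separable kernels. For (2.4), the map $L$ is independent of $F$, and $Q$ depends linearly on $F$. The number of coefficients of $Q$ is very large, as the lower bound in [11] requires.

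The second theorem is a converse, valid in every Banach space.

**Theorem 2.2** *For every $X$ there are a Banach space $Y$ and an operator $F:X\to Y$ with Lipschitz constant $1$ such that, for every $K\subset X$,*
$$\sup_{k\ge1}k\,e_k(K)\le c\,\liminf_{n\to\infty}nE_n(F,K). \tag{2.6}$$

Together, the two theorems give
$$c^{-1}\sup_k k\,e_k(K)\ \le\ \sup_n nE_n^*(K)\ \le\ c\,\mathcal D(K). \tag{2.7}$$
Thus, if $e_k(K)\sim k^{-\gamma}$, Jackson's theorem holds on $K$ when $\gamma>1$ and fails when $\gamma<1$.

For example, let $K$ be the closure of the unit ball of a Sobolev space $W_q^\alpha([-1,1]^s)$ in $L^p$, where $\alpha>s\max(1/q-1/p,0)$. Then $e_k(K)\sim k^{-\alpha/s}$ ([1], [5]). The dividing line is therefore $\alpha=s$, whatever the values of $p$ and $q$. It matters here that the criterion uses entropy, since the Kolmogorov widths of these sets can exceed $e_k(K)$ by a factor of order $\sqrt k$.

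Theorem 2.2 uses a vector valued target. Under a mild additional assumption, real functionals suffice.

**Theorem 2.3** *Let $A>\liminf_n nE_n(K)$ be finite. If $V:X\to X$ is a bounded linear operator of rank at most $D$, then*
$$e_k(K)\le\sup_{x\in K}\|x-Vx\|+c\,A\,\|V\|\,\frac{\log^4(D+1)}{k},\qquad k\ge1. \tag{2.8}$$

Consider the principal case treated in [11]. There $K\subset L^p([-1,1]^s)$, and the members of $K$ are approximated within $O(m^{-\beta})$ by algebraic polynomials of degree $m$, for some $\beta>0$. The uniformly bounded operators $V_m$ of [11, (3.13)] attain this rate and have rank at most $(2m+1)^s$. Taking $m\sim k^{1/\beta}$, we find that Jackson's theorem for functionals on such a set forces $e_k(K)=O(k^{-1}\log^4k)$. Hence the critical exponent is again $1$.

Finally, we determine the order of approximation on both sides of the dividing line for the classical smoothness classes. Let $\alpha>0$ and $r=\lfloor\alpha\rfloor+1$. Let $K_{\alpha,p}$ consist of all $f\in L^p([-1,1]^s)$ with $\|f\|_p\le1$ and $\|\Delta_y^rf\|_p\le|y|^\alpha$ for all $y\in\mathbb R^s$. The last norm is taken over the set where the difference is defined.

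**Theorem 2.4** *Let $1\le p\le\infty$, $X=L^p([-1,1]^s)$, and $\alpha\ne s$. For every modulus of continuity $\Omega$ and every $n\ge1$,*
$$E_n(K_{\alpha,p},\Omega)\sim E_n^*(K_{\alpha,p},\Omega)\sim\Omega\big(n^{-\min(\alpha/s,\,1)}\big). \tag{2.9}$$

## 3 Proofs

Theorem 2.1 is proved by convolution. The kernel must be concentrated on a small ball of $X$, and its frequencies must be of size $O(n)$ as functionals on $K$. Lemma 3.1 turns such a kernel into a polynomial. Lemmas 3.2–3.5 show that the entropy of $K$ alone provides a suitable Gaussian.

We write $|\cdot|$ for the Euclidean norm, $G$ for a standard Gaussian vector, $C^\circ$ for the polar of a set $C$, and $\hat\psi$ for the unitary Fourier transform of $\psi$.

Let $L:X\to\mathbb R^D$ and $U:\mathbb R^D\to X$ be bounded linear maps, and let $S>0$. We call $(L,U)$ *$S$-localized* if some unit vector $\psi\in L^2(\mathbb R^D)$ satisfies
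$$\int\|Ua\|\,|\psi(a)|^2da\le S,\qquad\int\sup_{x\in K}\langle Lx,\xi\rangle\,|\hat\psi(\xi)|^2d\xi\le S. \tag{3.1}$$
If $\psi$ is the square root of the density of $G$, then $|\hat\psi|^2$ is the density of $G/2$. Hence it is enough to have
$$\mathbb E\|UG\|\le S,\qquad\mathbb E\sup_{x\in K}\langle Lx,G\rangle\le S. \tag{3.2}$$

Kernels of the form $|\psi|^2$ are classical in Jackson type theorems (cf. Yudin [17]). In the next lemma we control only three quarters of the mass of the kernel, and remove the rest by a Neumann series.

**Lemma 3.1** *Let $(L,U)$ be $S$-localized, let $F:X\to Y$ be bounded and continuous, and let $n,r\ge1$. There is a polynomial $Q:\mathbb R^D\to Y$ of degree at most $n$, depending linearly on $F$, such that*
$$\sup_{x\in K}\|F(ULx)-Q(Lx)\|\le c^r\{\omega_r(F,S^2/n)+2^{-n}\|F\|_\infty\}. \tag{3.3}$$
*Consequently, with $\eta:=\sup_{x\in K}\|x-ULx\|$,*
$$E_n^*(K,\Omega)\le c\,\Omega\left(\eta+\frac{S^2+e_1(K)}{n}\right). \tag{3.4}$$

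PROOF. Put $\sigma=n/12$, $t=26S/\sigma$, and $\rho=25tS=7800S^2/n$. Replace $\psi$ by $t^{-D/2}\psi(\cdot/t)$. The integrals in (3.1) are now at most $\rho/25$ and $\sigma/26$.

By Markov's inequality, the $L^2$ norm of $\psi$ on $\{\|Ua\|>\rho\}$ is at most $1/5$. Likewise, there is a compact set $\Gamma$ on which $\sup_{x\in K}|\langle Lx,\xi\rangle|\le\sigma$, and outside which $\hat\psi$ has $L^2$ norm at most $1/5$. Let $\psi_1$ be the unit vector whose Fourier transform is a positive multiple of $1_\Gamma\hat\psi$. Then $\|\psi-\psi_1\|_2\le\sqrt2/5$. The probability measure $\mu:=|\psi_1|^2da$ therefore satisfies
$$\mu\{\|Ua\|>\rho\}\le\big((1+\sqrt2)/5\big)^2<1/4.$$

Let $\mu_0$ and $\mu_1$ be the restrictions of $\mu$ to $\{\|Ua\|\le\rho\}$ and to its complement. Let $\delta_0$ be the unit mass at $0$, and put $\beta_i:=\|\mu_i\|\delta_0-\mu_i$. Then $\delta_0-\beta_1=\mu+\beta_0$ and $\|\beta_1\|\le1/2$. Hence $\delta_0-\beta_1$ has a convolution inverse $\gamma$ with $\|\gamma\|\le2$, and $\gamma*\beta_0=\delta_0-\gamma*\mu$. Taking convolution powers gives
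$$(\gamma*\beta_0)^{*r}=\delta_0-\mu*\kappa$$
for a measure $\kappa$ with $\|\kappa\|\le3^r$.

Let $f:=F\circ U$ and $g:=\mu*\kappa*f$. Since $(\beta_0*f)(a)=\int(f(a)-f(a-b))\,d\mu_0(b)$, we obtain
$$\|f-g\|_\infty\le2^r\|\beta_0^{*r}*f\|_\infty\le2^r\omega_r(F,\rho)\le c^r\omega_r(F,S^2/n). \tag{3.5}$$

By Plancherel's theorem, $z\mapsto\psi_1(z-\cdot)$ is an entire $L^2$-valued function on $\mathbb C^D$, with norm at most $\exp(\max_{\xi\in\Gamma}|\langle\operatorname{Im}z,\xi\rangle|)$. So $g$ is smooth, and for every unit vector $y^*\in Y^*$ the formula
$$y^*g(z)=\int\psi_1(z-b)\,\overline{\psi_1(\bar z-b)}\;y^*(\kappa*f)(b)\,db$$
extends $y^*g$ to an entire function. The Schwarz inequality gives
$$|y^*g(\zeta Lx)|\le3^r\|F\|_\infty e^{2\sigma|\zeta|},\qquad x\in K,\ \zeta\in\mathbb C.$$
Let $Q$ be the Taylor polynomial of $g$ at $0$ of degree $n$. Cauchy's estimates on $|\zeta|=4$ show that
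$$\|g(Lx)-Q(Lx)\|\le3^r\|F\|_\infty e^{2n/3}4^{-n}\le3^r2^{-n}\|F\|_\infty,\qquad x\in K.$$
With (3.5), this proves (3.3).

Now let $F\in\mathcal F_\Omega(X,Y)$. Let $\pi$ be the radial retraction of $X$ onto the ball of radius $e_1(K)$. It is $2$-Lipschitz and fixes $K$. The map $F\circ\pi-F(0)$ has modulus of continuity at most $2\Omega$, and is bounded by $\Omega(e_1(K))\le n\Omega(e_1(K)/n)$. Applying (3.3) to it with $r=1$ gives (3.4). $\square$

Next we choose the Gaussian. The following lemma is a version, for two convex bodies, of the $\ell$-position of Lewis [10] and of Figiel and Tomczak-Jaegermann [6].

**Lemma 3.2** *Let $Z$ be a $D$-dimensional normed space with unit ball $B$, and let $C\subset Z$ be a symmetric convex body. One can identify $Z$ with $\mathbb R^D$ so that the following holds. There are measurable maps $u:\mathbb R^D\to B^\circ$ and $v:\mathbb R^D\to C$, and a diagonal matrix $\Lambda$ with entries $\lambda_1\ge\dots\ge\lambda_D\ge0$, such that*
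$$\mathbb E\,u(G)G^T=\mathbb E\,v(G)G^T=\Lambda,\qquad\mathbb E\|G\|=\mathbb E\sup_{x\in C}\langle x,G\rangle=\sum_k\lambda_k=:S. \tag{3.6}$$
*Moreover, $|x|\le2S$ for all $x\in C\cup B^\circ$.*

PROOF. Start with any coordinates, and let $h(\xi)=\sup_{x\in C}\langle x,\xi\rangle$. On invertible matrices, consider
$$\Phi(U):=\mathbb E\|UG\|+\mathbb E\,h(U^{-T}G).$$
Both $U$ and $U^{-1}$ are bounded on each sublevel set, so $\Phi$ attains its minimum. We change coordinates so that the minimum is at $U=I$.

Let $u=\nabla\|\cdot\|$ and $v=\nabla h$. These exist almost everywhere and take values in $B^\circ$ and $C$. The matrices $\mathbb E\,u(G)G^T$ and $\mathbb E\,v(G)G^T$ are the Hessians at $0$ of the convex functions $a\mapsto\mathbb E\|a+G\|$ and $a\mapsto\mathbb E\,h(a+G)$. They are therefore symmetric and positive semidefinite. Differentiating $\Phi(I+tR)$ at $t=0$ gives
$$\mathbb E\langle u(G),RG\rangle=\mathbb E\langle v(G),R^TG\rangle$$
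for every matrix $R$. Hence the two matrices are equal, and an orthogonal change of coordinates makes them diagonal.

Taking traces and using Euler's identity completes (3.6). For $x\in C\cup B^\circ$ we have $\sqrt{2/\pi}\,|x|=\mathbb E|\langle x,G\rangle|\le S$. $\square$

The next lemma is the device by which Pisier estimates $K$-convexity constants (cf. [14, Chapter 2]). We include its proof.

**Lemma 3.3** *Let $C\subset\mathbb R^D$ be a symmetric convex body, let $w:\mathbb R^D\to C$ be measurable, and let $\Lambda=\mathbb E\,w(G)G^T$. For each integer $m\ge1$ there is a measurable $w_m:\mathbb R^D\to2mC$ such that, for every Euclidean norm $|\cdot|_*$,*
$$\big(\mathbb E|w_m(G)-\Lambda G|_*^2\big)^{1/2}\le m2^{-m}\big(\mathbb E|w(G)|_*^2\big)^{1/2}. \tag{3.7}$$

PROOF. By Bernstein's inequality and the Hahn–Banach theorem, there is a real measure $\nu$ on $[-1/2,1/2]$ with $\|\nu\|\le2m$ and $\int p\,d\nu=p'(0)$ whenever $\deg p\le m$. Thus $\int t\,d\nu=1$, and $|\int t^jd\nu|\le m2^{-m}$ for all $j\ne1$.

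The operator $N_tw(a):=\mathbb E\,w(ta+\sqrt{1-t^2}\,G)$ multiplies the Hermite component of degree $j$ by $t^j$, and $N_tw$ takes values in $C$. The component of $w$ of degree one is $a\mapsto\Lambda a$. So $w_m:=\int N_tw\,d\nu(t)$ has the required properties. $\square$

The main step is the following estimate, in which the dimension does not appear.

**Lemma 3.4** *In Lemma 3.2, suppose that $Z$ is a subspace of $X$ and $C\subset K$. Then $S^2\le c\,\mathcal D(K)$.*

PROOF. Fix $k\le D$ and $m\ge1$, and put $\delta=m2^{-m}\le1/2$. Let $\tilde u=u_m(G)$ and $\tilde v=v_m(G)$ be given by Lemma 3.3. Then $\tilde u\in2mB^\circ$ and $\tilde v\in2mC$. In the Hilbert space of square integrable random vectors, both lie within $2S\delta$ of $\Lambda G$, and $\Lambda G$ has norm at most $S$.

Split $C$ into at most $2^{k-1}$ Borel sets of diameter at most $3e_k(K)$ in $X$. Let $J$ be the index of the set containing $\tilde v/(2m)$, and let $\Pi$ denote conditional expectation given $J$. Then $\|\tilde v-\Pi\tilde v\|\le6m\,e_k(K)$ almost surely, so
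$$\mathbb E\langle(I-\Pi)\tilde v,\tilde u\rangle\le12m^2e_k(K).$$
Since $I-\Pi$ is an orthogonal projection, replacing both $\tilde u$ and $\tilde v$ by $\Lambda G$ changes the left side by at most $4S^2\delta+4S^2\delta^2\le6S^2\delta$. Therefore
$$\mathbb E|\Lambda(G-\Pi G)|^2\le12m^2e_k(K)+6S^2\delta. \tag{3.8}$$

On the other hand, $k$ bits cannot describe $k$ Gaussian variables accurately. Let $G'=(G_1,\dots,G_k)$ and $\theta=\mathbb E|G'-\Pi G'|^2$. Write $\operatorname{Ent}$ for differential entropy, which is largest for a Gaussian when the second moment is fixed. Then
$$\frac k2\log(2\pi e)-k\log2\le\operatorname{Ent}(G'\mid J)\le\operatorname{Ent}(G'-\Pi G')\le\frac k2\log\frac{2\pi e\theta}{k}.$$
Hence $\theta\ge k/4$, and the left side of (3.8) is at least $k\lambda_k^2/4$.

Now choose $m\le c\log(k+1)$ with $384k^3\delta\le1$. Then (3.8) gives
$$\lambda_k\le c\sqrt{\frac{e_k(K)}k}\,\log(k+1)+\frac S{4k^2}.$$
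Summing over $k$ yields $S\le c\sqrt{\mathcal D(K)}+S/2$. $\square$

We now pass to infinite dimensions.

**Lemma 3.5** *Suppose that $\mathcal D(K)<\infty$. For every $\eta>0$ there is a pair $(L,U)$ which satisfies (3.2) with $S^2=c\,\mathcal D(K)$, and for which $\sup_{x\in K}\|x-ULx\|\le\eta$.*

PROOF. Take a dense sequence in $K$. Let $Z_j$ be the span of its first $j$ terms, and let $Z=\bigcup_jZ_j$. Lemmas 3.2 and 3.4, applied to $K\cap Z_j$, give an inner product on each $Z_j$. For these inner products both expectations in the second part of (3.6) are at most $S:=c\sqrt{\mathcal D(K)}$. Their norms satisfy $|x|_j\le2S$ on $K\cap Z_j$ and $\|x\|\le2S|x|_j$ on $Z_j$.

A diagonal argument gives a subsequence converging pointwise to an inner product on $Z$. Let $H$ be the completion. The inclusion of $Z$ in $X$ extends to an operator $\iota:H\to X$ with $\|\iota\|\le2S$.

For each finite dimensional subspace $W\subset H$, with standard Gaussian vector $G_W$, we claim that
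$$\mathbb E\|\iota G_W\|\le S,\qquad\mathbb E\sup_{x\in K\cap Z}\langle x,G_W\rangle\le S. \tag{3.9}$$
For $W\subset Z$, the first inequality holds for the $j$-th inner product, $j$ large, by Jensen's inequality. It passes to the limit, and then to all $W\subset H$ by density. For the second, take a finite subset of $K\cap Z$. The Gaussian process on it with covariance $\langle x,y\rangle_j$ has expected maximum at most $S$, and so does the limiting process. Jensen's inequality now gives the claim.

By Sudakov's inequality [14, Chapter 5], the bound on these expected maxima also shows that $K\cap Z$ is totally bounded in $H$.

The subspace $\iota^*X^*$ is dense in $H_0:=(\ker\iota)^\perp$. We may therefore choose a finite dimensional $W\subset\iota^*X^*$ for which the orthogonal projections satisfy $|P_{H_0}x-P_Wx|\le\eta/(2S)$ on $K\cap Z$. Let $\iota^*x_1^*,\dots,\iota^*x_D^*$ be an orthonormal basis of $W$, and set
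$$Lx:=(x_i^*(x))_{i=1}^D,\qquad Ua:=\iota\Big(\sum_ia_i\,\iota^*x_i^*\Big).$$
For $x\in K\cap Z$, the vector $Lx$ consists of the coordinates of $P_Wx$. Thus $ULx=\iota P_Wx$, while $x=\iota P_{H_0}x$. The assertions follow from (3.9) and the density of $K\cap Z$ in $K$. $\square$

PROOF OF THEOREM 2.1. Note that $e_1(K)\le c\,\mathcal D(K)$. Lemma 3.5 with $\eta=\mathcal D(K)/n$, together with (3.4), gives (2.4). For (2.5), use (3.3) and let $\eta\to0$. $\square$

We turn to the converse. The idea is that a bounded polynomial which is large at a point cannot become too small a short distance away along any line. If $K$ has many well separated directions, these contributions add up to more than is allowed.

We use Bernstein's bound $|p(w)|\le(|w|+\sqrt{1+|w|^2})^n\max_{[-1,1]}|p|$ for $\deg p\le n$ and $w\in\mathbb C$. After rescaling, it gives
$$|p(\zeta)|\le e^{2|\zeta|}\max_{[-n/2,\,n/2]}|p|,\qquad\zeta\in\mathbb C. \tag{3.10}$$

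PROOF OF THEOREM 2.2. Let $Y$ be the dual of the space of real Lipschitz functions on $X$ vanishing at $0$. Let $F(x)$ be evaluation at $x$, so that $F$ is an isometry. We may assume that there is a finite $A>\liminf nE_n(F,K)$.

For infinitely many $n$ there is a polynomial $P_n$ of degree at most $n$ with $\|F-P_n\|\le A/n$ on $K$. For a real Lipschitz function $\phi$ on $X$, put
$$T_n\phi(y):=\phi(0)+\big\langle P_n(y/n),\ \phi(n\,\cdot)-\phi(0)\big\rangle.$$
Then $T_n$ is linear, $T_n\phi$ is a polynomial of degree at most $n$, and
$$|T_n\phi-\phi|\le A\operatorname{Lip}(\phi)\quad\text{on }nK. \tag{3.11}$$

Fix $m\ge1$, and let $x_1,\dots,x_M\in K$ have mutual distances at least $400A/m$. We shall show that $M\le2^{5m}$.

Put $\tau=1/100$, $N=12mM$, and $t_j=(m+j)\tau$ for $1\le j\le m$. Fix one of the above $n$ with $n/2\ge\tau(MN+2m)$. Let $z=\tau\sum_i\nu_ix_i$, where the $\nu_i$ are independent and uniform on $\{1,\dots,N\}$. Define
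$$\chi_w(y):=\Big(1-\frac{\|y-w\|}{2A}\Big)_+,\qquad p_i(t):=\mathbb E\,(T_n\chi_z)(z+tx_i).$$
Each $p_i$ is a polynomial of degree at most $n$. By (3.11), $p_i(0)\ge1/2$, and $|p_i|\le3/2$ on $[-n/2,n/2]$.

First we bound the values $p_i(t_j)$ from below. Interpolate $p_i$ at $t_1,\dots,t_m$, with fundamental polynomials $\ell_j$. The error at $0$ has absolute value $|p_i^{(m)}(\theta)|\,t_1\cdots t_m/m!$ for some $\theta\in[0,2m\tau]$. By (3.10) and Cauchy's estimate on a circle of radius $m/2$, this is at most $\frac32(4\tau e^{1+4\tau})^m<\frac14$. Also,
$$\sum_{j=1}^m|\ell_j(0)|\le\sum_{j=1}^m\frac{(2m)^{m-1}}{(j-1)!\,(m-j)!}=\frac{(4m)^{m-1}}{(m-1)!}\le4^{m-1}e^m.$$
It follows that
$$\max_j|p_i(t_j)|\ge(4e)^{-m},\qquad i=1,\dots,M. \tag{3.12}$$

Next we bound them from above. Fix $j$. The points $z-t_jx_i$, $1\le i\le M$, are more than $4A$ apart. So every signed sum of the functions $\chi_{z-t_jx_i}$ is bounded by $1$ and has Lipschitz constant at most $1/(2A)$. By (3.11) and linearity,
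$$\sum_i\big|(T_n\chi_{z-t_jx_i})(z)\big|\le3/2.$$
Replacing $z$ by $z+t_jx_i$ shifts $\nu_i$ by at most $2m$. Hence $p_i(t_j)$ differs from $\mathbb E\,(T_n\chi_{z-t_jx_i})(z)$ by at most $6m/N$. Therefore
$$\sum_i|p_i(t_j)|\le2. \tag{3.13}$$

From (3.12) and (3.13) we get $M\le2m(4e)^m\le2^{5m}$. Taking a maximal separated set gives $e_{5m+1}(K)\le400A/m$. The case $m=1$, applied to $33$ equally spaced points of a segment $[-x,x]\subset K$, gives $e_1(K)\le6400A$. These estimates imply (2.6). $\square$

The conclusion $e_k(K)=O(1/k)$ cannot be strengthened. Let $X$ be the $c_0$-sum of the Euclidean spaces $\mathbb R^{2^j}$, and let $K=\{(x_j):\sum_j2^j|x_j|\le1\}$. A volume comparison gives $e_k(K)\ge c/k$. Let $L$ multiply the $j$-th block by $2^{j/2}$ for $j\le J$, and let $U$ undo this. Since $\mathbb E\sup_j2^{-j/2}|G_j|<\infty$ for standard Gaussian vectors $G_j\in\mathbb R^{2^j}$, condition (3.2) holds uniformly in $J$. Hence $E_n^*(K)=O(1/n)$.

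For real functionals we do not have the linear maps $T_n$, and we count dimensions instead. We shall use McShane's theorem: a real function with modulus of continuity $\Omega$ on a subset of a metric space extends to the whole space with the same modulus. Let $X_0$ be the linear span of $K$, and let $B_0$ be its unit ball in the norm of $X$.

**Lemma 3.6** *Let $A$ be as in Theorem 2.3, and let $q:X_0\to\mathbb R^k$ be a bounded linear surjection. Then*
$$\operatorname{vol}((qK)^\circ)\operatorname{vol}(qB_0)\ge(2A)^{-k}. \tag{3.14}$$

PROOF. Give the torus $\mathbb R^k/T\mathbb Z^k$ the metric induced by the gauge of $qB_0$. A maximal $4A$-separated subset has at least $T^k/((4A)^k\operatorname{vol}(qB_0))$ points. As $T\to\infty$, the number of frequencies of the torus lying in $3(qK)^\circ$ is $(1+o(1))(3T/2\pi)^k\operatorname{vol}((qK)^\circ)$.

Suppose that (3.14) fails. Then for large $T$ there are more points than frequencies. So some nonzero real measure $\phi_0$ on the points annihilates all these frequencies. The function $2A\operatorname{sign}\phi_0$ extends to a $1$-Lipschitz function $f$ on the torus. A suitable Fejér mean of $\phi_0$ is then a real trigonometric polynomial $\phi$, with no frequency in $3(qK)^\circ$, such that
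$$\int f\phi>A\int|\phi|. \tag{3.15}$$

Extend $x\mapsto f(q(nx))/n$ to a $1$-Lipschitz functional on $X$, and apply the hypothesis. For infinitely many $n$ we obtain polynomials $P_n$ of degree at most $n$ with $|f\circ q-P_n|\le A$ on $nK$. In particular, $|P_n|\le b:=\|f\|_\infty+A$ there.

For each frequency $\xi$ of $\phi$, choose $x_\xi\in K$ with $\langle\xi,qx_\xi\rangle>3$. Let $Z\subset X_0$ be a finite dimensional subspace which contains these points and satisfies $qZ=\mathbb R^k$. Let $\mathcal M_n$ denote the average over $(n/2)(K\cap Z)$.

By (3.10) and Cauchy's estimate, the $m$-th derivative of $P_n$ in the direction $x_\xi$ is bounded by $b\,m!\,(2e/m)^m$ on $(n/2)K$. Integrate by parts $m$ times in that direction. For fixed $m$ the boundary terms are $O(1/n)$, and so
$$\limsup_n\big|\mathcal M_n\big(P_n\,e^{i\langle\xi,q(\cdot)\rangle}\big)\big|\le3^{-m}\,b\,m!\,(2e/m)^m.$$
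The right side tends to $0$ as $m\to\infty$. Thus $\mathcal M_n(P_n\cdot\phi\circ q)\to0$.

For every continuous $g$ on the torus, $\mathcal M_n(g\circ q)$ tends to the mean of $g$, as one checks on characters. Passing to the limit in
$$\mathcal M_n\big((f\circ q-P_n)\,\phi\circ q\big)\le A\,\mathcal M_n(|\phi|\circ q)$$
now contradicts (3.15). $\square$

PROOF OF THEOREM 2.3. We may assume that $C:=VK\ne\{0\}$. Apply Lemma 3.2 to $C$ in the space $Z:=VX_0$, whose dimension is at most $D$.

By John's theorem, there is a Euclidean norm lying between the gauge $\|\cdot\|_C$ and $\sqrt D\,\|\cdot\|_C$. The same holds for $B^\circ$. Use Lemma 3.3 with these norms, and with $m\le c\log(D+1)$ such that $m2^{-m}\sqrt D\le1$. This gives
$$\mathbb E\|\Lambda G\|_C\le\ell,\qquad\mathbb E\|\Lambda G\|_{B^\circ}\le\ell,\qquad\ell:=2m+1.$$

Fix $k$ with $\lambda_k>0$, and let $P$ be the projection onto the span $W$ of the first $k$ coordinates. Both expectations above are even convex functions of each diagonal entry of $\Lambda$. The bounds therefore remain true with $\lambda_kP$ in place of $\Lambda$. By Markov's inequality, $\lambda_kPG$ lies in each of $2\ell(C\cap W)$ and $2\ell(B^\circ\cap W)$ with probability at least $1/2$. Hence $C\cap W$ and $B^\circ\cap W$ both have $k$-dimensional volume at least $(\lambda_k/2\ell)^k$.

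Put $q=PV|_{X_0}$. With polars taken in $W$,
$$(qK)^\circ\subset(C\cap W)^\circ,\qquad qB_0\subset\|V\|\,PB=\|V\|\,(B^\circ\cap W)^\circ.$$
Santaló's inequality [14] bounds the product of the volumes of a symmetric convex body in $\mathbb R^k$ and its polar by $(2\pi e/k)^k$. Lemma 3.6 thus gives
$$\frac1{2A}\le\|V\|\left(\frac{4\pi e\,\ell}{k\lambda_k}\right)^2.$$
So $\lambda_k\le c\ell\sqrt{A\|V\|}/k$. Summing over $k$, we get $S^2\le cA\|V\|\log^4(D+1)$.

Finally, $e_1(C)\le4S^2$ by the last assertion of Lemma 3.2. Lemma 3.1, applied in $Z$ with $L=U=I$, gives $E_n^*(C)\le cS^2/n$. Theorem 2.2 then gives $e_k(C)\le cS^2/k$ for all $k$, and (2.8) follows. $\square$

PROOF OF THEOREM 2.4. We begin with the upper bound. Partition $[-1,1]^s$ into $2^{js}$ equal cubes. Let $Z_j$ be the space of piecewise polynomials of degree less than $r$ on this partition, and let $Q_j$ be the $L^2$-orthogonal projection onto $Z_j$. Put $Q_{-1}=0$.

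It is standard that $\|f-Q_jf\|_p\le c2^{-j\alpha}$ for $f\in K_{\alpha,p}$ (cf. [4]). The dimension of $Z_j$ is $D_j\sim2^{js}$. By scaling, there are isomorphisms $W_j:\ell_p^{D_j}\to Z_j$ with $\|W_j\|,\|W_j^{-1}\|\le c$. For $J\ge0$ and positive numbers $b_j$, define
$$Lf:=\big(b_j^{-1}W_j^{-1}(Q_j-Q_{j-1})f\big)_{j=0}^J,\qquad U(a_0,\dots,a_J):=\sum_{j=0}^Jb_jW_ja_j.$$
Then $UL=Q_J$.

Choose a Schwartz function $\psi_0$ on $\mathbb R$ of unit $L^2$ norm. We require $\psi_0$ to have compact support if $p\ge2$, and $\hat\psi_0$ to have compact support if $p<2$. Let $\psi$ be the tensor product of copies of $\psi_0$, and let $p'$ be the conjugate exponent. The mean of $\|a_j\|_p$ under $|\psi|^2$ is at most $cD_j^{1/p}$. The mean of $\|\xi_j\|_{p'}$ under $|\hat\psi|^2$ is at most $cD_j^{1/p'}$. So the integrals in (3.1) are at most
$$c\sum_jb_jD_j^{1/p}\qquad\text{and}\qquad c\sum_jb_j^{-1}2^{-j\alpha}D_j^{1/p'}.$$
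Choose $b_j$ to make corresponding terms equal. Then (3.4) gives
$$E_n^*(K_{\alpha,p},\Omega)\le c\,\Omega\Big(2^{-J\alpha}+\frac1n\Big(\sum_{j=0}^J2^{j(s-\alpha)/2}\Big)^2\Big).$$
The choice $2^{Js}\sim n$ proves the upper bound.

The lower bound is a classical dimension count (cf. [8], [13]). Suppose that a $D$-dimensional subspace contains more than $\binom{D+n}n$ points of $K_{\alpha,p}$ with mutual distances at least $\epsilon$. Then some nonzero measure $\phi$ on these points annihilates all polynomials of degree at most $n$. The function $\frac12\Omega(\epsilon)\operatorname{sign}\phi$ extends to a member of $\mathcal F_\Omega(X,\mathbb R)$. Integrating against $\phi$ shows that $E_n(K_{\alpha,p},\Omega)\ge\Omega(\epsilon)/2$.

Taking $n+2$ equally spaced points of a segment gives the lower bound $c\,\Omega(1/n)$.

For the other bound, choose an integer $N\sim n^{1/s}$ with $D:=N^s\ge50n$. Take $D$ disjointly supported copies of a fixed smooth bump, scaled to width $2/N$ and height $cN^{-\alpha}$. For small $c$, all their signed sums belong to $K_{\alpha,p}$. By the Gilbert–Varshamov bound, there are at least $e^{D/8}$ sign vectors which differ pairwise in at least $D/4$ places. The corresponding sums are at least $cN^{-\alpha}$ apart in $L^p$, and
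$$e^{D/8}>\big(e(1+D/n)\big)^n\ge\binom{D+n}n.$$
This gives the lower bound $c\,\Omega(n^{-\alpha/s})$. $\square$

## 4 Conclusions

The number of parameters needed to model a general Lipschitz system on an infinite dimensional smoothness class grows exponentially in a power of the reciprocal of the error. The degree of a polynomial model behaves very differently. If the entropy numbers of the input set decrease slightly faster than $1/k$, the degree needed is of the same order as for a function of one variable. If they are not $O(1/k)$, this rate is impossible. Both statements hold for all compact convex symmetric sets in all Banach spaces. For signals in $s$ variables, the change occurs at smoothness $s$.

Two questions remain open. We do not know whether the factor $\log(k+1)$ can be removed from (2.3). We also do not know whether the conclusion of Theorem 2.2 follows from Jackson's theorem for real functionals alone, without the finite rank approximation used in Theorem 2.3.
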